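\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\ent}{\operatorname{ent}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Horseshoes for RMSProp at Large Learning Rates\\
on Almost Every Well-Conditioned Quadratic in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Numerical experiments of Loh, Mireles-James, Xu, and Tao suggest that RMSProp is chaotic on certain positive-definite quadratic losses. We prove that topological chaos is typical in high dimension. Fix any memory decay in $(0,1)$ and any bound on the condition number. In every large enough dimension, each Hessian within this bound whose inverse has no zero entry produces a horseshoe at all sufficiently large learning rates. We then consider a randomly oriented $d\times d$ Hessian with bounded condition number, whose spectrum does not concentrate at one point. Here a dimension-independent multiple of the stability threshold is already a large enough learning rate, and at that rate the topological entropy lies between constant multiples of $d/(\log d)^2$ and $d$ with high probability. Diagonal Hessians are true exceptions: an explicit Lyapunov function shows that all their orbits converge to period at most two, at every learning rate. The horseshoes consist of orbits whose gradients spike at prescribed times. We do not claim that they attract.
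\end{abstract}

\noindent\textbf{Keywords.} RMSProp, horseshoes, topological entropy, random Hessians, loss spikes.

\section{Introduction}\label{sec:intro}

Let $A$ be a symmetric positive-definite $d\times d$ matrix, and suppose we wish to minimize $L(x)=\frac12x^\top Ax$. Gradient descent with learning rate $h$ is the linear iteration
\[
x_{k+1}=x_k-hAx_k,
\]
and the eigenvalues of $A$ decide its behavior. RMSProp~\cite{TH} divides each gradient component by $\epsilon$ plus a running root mean square of that component, whose memory decays at a rate $\beta\in(0,1)$. This iteration is nonlinear, and it depends on the eigenvectors of $A$ as well. It converges to the minimizer when
\[
h<h_*=2\epsilon/\lambda_{\max}(A),
\]
by a theorem of Dimitrieski et al.~\cite{DHSE}. Since $\epsilon$ is usually about $10^{-8}$, learning rates used in practice are far above $h_*$.

Loh, Mireles-James, Xu, and Tao~\cite{LMXT} studied the range $h>h_*$. They proved that all orbits enter a compact trapping region and that period-two orbits exist. Inside the trapping region they found numerically invariant circles, tori, and apparently chaotic motion. In their survey of Hessian orientations in dimension three, about two percent of the samples were classified as chaotic. They asked for a rigorous treatment of the chaotic regimes, and asked how often chaos occurs in arbitrary dimension.

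We answer both questions for chaos in the topological sense, which means the existence of a horseshoe. A horseshoe gives positive topological entropy and exponentially many periodic orbits. All of our results hold for every $\beta\in(0,1)$, with constants that depend on $\beta$.

First, fix a bound $\kappa$ on the condition number. Theorem~\ref{thm:generic} says that \textit{in every dimension $d\ge d_0(\beta,\kappa)$, each Hessian within this bound whose inverse has no zero entry produces a horseshoe for all sufficiently large $h$}. The excluded matrices form a closed set of measure zero. The result follows from a test on two columns of $A^{-1}$ (Theorem~\ref{thm:criterion}). The same test applies near a nondegenerate minimum of any $C^2$ loss, when $h$ is small and $h/\epsilon$ is large.

Second, we estimate the amount of chaos. Let $A$ have bounded condition number, a spectrum that does not concentrate at one point, and a uniformly random orientation. Let $h/h_*$ be a sufficiently large constant, independent of $d$. Then the entropy of the RMSProp map $F$ satisfies
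\[
\frac{d}{C(\log d)^2}\le\ent(F)\le Cd
\]
with probability tending to one (Theorem~\ref{thm:random} and Corollary~\ref{cor:two-sided}). This covers overdetermined least squares with Gaussian data. The lower bound also holds when $A$ has arbitrarily large outlying eigenvalues, provided $h$ is measured against the harmonic mean of the spectrum.

Third, some Hessians must be excluded. For diagonal $A$ and every $h$, all orbits converge to period at most two (Theorem~\ref{thm:diagonal}). This proves the behavior observed numerically in dimension one in~\cite{LMXT}. Close to a diagonal matrix, RMSProp has positive entropy for large $h$ if and only if the Hessian is not diagonal (Corollary~\ref{cor:iff}).

Our horseshoes are invariant sets, and we do not show that a typical initial state approaches one. In particular, we do not validate the chaotic attractors computed in~\cite{LMXT}. We also make no attempt to estimate the constants as $\beta\to1$.

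Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:map} sets up the map. Section~\ref{sec:diagonal} treats diagonal Hessians. Section~\ref{sec:forced} studies a single coordinate under external forcing, and Sections~\ref{sec:generic} and~\ref{sec:random} assemble such coordinates into horseshoes for generic and for random Hessians.

\section{Related work and motivation}\label{sec:related}

\subsection{Oscillations of adaptive methods}

Period-two cycles of Adam on quadratics were found by Bock and Wei\ss~\cite{BW}. Oscillations and loss spikes of adaptive methods were studied by Ma, Wu, and E~\cite{MWE} and by Bai et al.~\cite{Bai}. Cohen et al.~\cite{C22,C25} observed that such methods train neural networks at an edge of stability, where the oscillations can look chaotic. For RMSProp on a rank-one quadratic, Fong and Yang~\cite{FY} proved that the preconditioned curvature cannot remain a fixed distance to one side of its critical value. In dimension one, Theorem~\ref{thm:diagonal} strengthens this to convergence of the orbit. Regis and Chewi~\cite{RC} analyzed the local stability of the corresponding state in a continuous-time model.

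\subsection{Rigorous chaos in optimization}

For gradient descent, chaos was proved by Kong and Tao~\cite{KT} for multiscale losses, by Chen et al.~\cite{CBGA} for quadratic regression models, and by Liang and Mont\'ufar~\cite{LM} for matrix factorization, where the topological entropy is at least $\log3$. These losses are nonconvex and have special structure. Our loss is a convex quadratic, so the optimizer is the only source of nonlinearity. We know of no earlier theorem that establishes chaos for an optimizer at generic or random Hessians. The expectation that large randomly coupled systems are chaotic goes back to the mean-field theory of Sompolinsky, Crisanti, and Sommers~\cite{SCS}.

\subsection{Continuation from uncoupled systems}

We obtain orbits as fixed points in a space of two-sided sequences, starting from prescribed behavior in each coordinate. This follows the anti-integrable limit of Aubry and Abramovici~\cite{AA} and its version for networks by MacKay and Sepulchre~\cite{MS}. Two further difficulties arise here. An uncoupled coordinate has no chaos to continue, and our couplings are not weak. We resolve the first by showing that an arbitrarily small period-two forcing lets a coordinate spike and return to rest. We resolve the second by holding most gradient components near zero, where they transmit almost nothing.

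\section{RMSProp as a dynamical system}\label{sec:map}

Throughout, $0<\beta<1$, $\gamma=1-\beta$, and $h,\epsilon>0$. Squares, square roots, and quotients of vectors are taken componentwise. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\one_N$ for the indicator of a set $N$.

\subsection{The map and its entropy}

As in~\cite{LMXT}, RMSProp is the continuous map $F(x,v)=(x',v')$ of $\R^d\times\R^d_{\ge0}$ given by
\begin{equation}\label{eq:map}
v'=\beta v+\gamma(Ax)^2,\qquad x'=x-\frac{hAx}{\sqrt{v'}+\epsilon}.
\end{equation}
We write $\ent(F)$ for the supremum of the topological entropy of $F$ over compact forward-invariant sets.

\begin{definition}[Horseshoe]
Let $M\ge2$. The map $F$ has an \emph{$(M,T)$-horseshoe} if there are a compact set $\Lambda$ with $F^T(\Lambda)\subset\Lambda$ and a continuous surjection $\pi:\Lambda\to\{1,\dots,M\}^{\mathbb N}$ such that $\pi\circ F^T=\mathrm{shift}\circ\pi$, and every sequence of period $n$ is the image of a fixed point of $F^{nT}$.
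\end{definition}

An $(M,T)$-horseshoe gives $\ent(F)\ge T^{-1}\log M$. There is also a simple upper bound.

\begin{proposition}[Upper bound]\label{prop:upper}
For every $A$ and $h$, $\ent(F)\le2d\log(2+4h/h_*)$.
\end{proposition}

\begin{proof}
Put $X=\sqrt\gamma\,x/h$, $W=\sqrt v/(h\lambda_{\max})$, and $g=AX/\lambda_{\max}$. The map becomes $W'=\sqrt{\beta W^2+g^2}$ and $X'=X-g/(W'+h_*/(2h))$. Since $|g_i|\le W_i'$, differences between two states satisfy
\[
|\Delta W'|\le|\Delta W|+|\Delta X|,\qquad
|\Delta X'|\le|\Delta X|+(2h/h_*)\bigl(|\Delta X|+|\Delta W'|\bigr).
\]
Thus $2+4h/h_*$ is a Lipschitz constant for the norm $|X|+|W|$. The entropy is at most the dimension times the logarithm of this constant~\cite[Section~3.2]{KH}.
\end{proof}

\subsection{Normalized coordinates}

We use the gradient as the spatial variable and remove its alternating sign. Let $\Sigma=A^{-1}$. Choose $\tau_1,\dots,\tau_d>0$, put $\mathcal T=\diag(\tau_i)$, and define along an orbit
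\begin{equation}\label{eq:normal}
y_k=(-1)^k\frac{\sqrt\gamma}{h}\,\mathcal TAx_k,\qquad
w_k=\frac{\mathcal T\sqrt{v_k}}h,\qquad
c_i=\frac{\tau_i\epsilon}h,\qquad
E=\Sigma\mathcal T^{-1}-I_d.
\end{equation}
Then $\sqrt\gamma\,x_k/h=(-1)^k(I_d+E)y_k$. Write $(Sy)_k=y_k+y_{k+1}$. Substitution in~\eqref{eq:map} shows that coordinate $i$ obeys the scalar equations
\begin{equation}\label{eq:unit}
y_k+y_{k+1}+\varphi_k=\frac{y_k}{p_k},\qquad p_k=w_{k+1}+c,\qquad w_{k+1}^2=\beta w_k^2+y_k^2,
\end{equation}
where $c=c_i$ and the forcing is the $i$th component of
\begin{equation}\label{eq:coupling}
\varphi=ESy.
\end{equation}
For a bounded sequence $(y_k)_{k\in\Z}$ we always take $w_{k+1}=(\sum_{j\le k}\beta^{k-j}y_j^2)^{1/2}$, the only bounded nonnegative solution of the memory equation. Reversing~\eqref{eq:normal} turns each bounded solution of \eqref{eq:unit}--\eqref{eq:coupling} into a two-sided orbit of $F$. The triangle inequality gives
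\begin{equation}\label{eq:wlip}
|w_{k+1}-w'_{k+1}|\le\sum_{j\le k}\beta^{(k-j)/2}|y_j-y_j'|.
\end{equation}

\section{Diagonal Hessians}\label{sec:diagonal}

If $A=\diag(\lambda_i)$ and $\tau_i=1/\lambda_i$, then $E=0$ and each coordinate satisfies $y_{k+1}=y_k(1/p_k-1)$. Suppose $0<c<1/2$. For positive $y$, the variables $u_k=y_{k-1}/w_k$ and $w_k$ evolve by
\begin{equation}\label{eq:uw}
w'=\sqrt{\beta w^2+u^2b(w)^2},\qquad u'=\frac{u\,b(w)}{w'},\qquad b(w)=\frac w{w+c}-w.
\end{equation}
The rectangle $\mathcal R=(0,1]\times(0,1-c)$ is forward invariant, because $0<b(w)<1-c-w$ there and $w'\le w+b(w)$.

\begin{lemma}[A Lyapunov function]\label{lem:lyapunov}
Let $a=\sqrt\beta$, and define $V(u,w)=\psi(u)\,w\,H(w)$, where
\[
\psi(u)=u^{1-a}\bigl(1+\sqrt{1-u^2}\bigr)^{a},\qquad
H(w)=w^{-c/(1-c)}(1-c-w)^{1/(1-c)}.
\]
On $\mathcal R$ we have $V(u',w')\ge V(u,w)$, with equality only at $(u,w)=(\sqrt\gamma,\frac12-c)$.
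\end{lemma}

\begin{proof}
With $s=\sqrt{1-u^2}$, differentiation gives
\[
\frac{u\psi_u}{\psi}=1-\frac as,\qquad
\frac{u^2\psi_{uu}}{\psi}=-\frac{a(1-as)}{s^3}<0,\qquad
\frac{H_w}H=-\frac1b,\qquad
\frac{H_{ww}}H=\frac{c}{(w+c)^2b^2}>0.
\]
By~\eqref{eq:uw}, $a/\sqrt{1-u'^2}=w'/w$ and $u/u'=w'/b$, where $b=b(w)$. The graph of $\psi$ lies below its tangent at $u'$, and the graph of $H$ lies above its tangent at $w$. Hence
\[
\frac{\psi(u)}{\psi(u')}\le1+\Bigl(1-\frac{w'}w\Bigr)\Bigl(\frac{w'}b-1\Bigr)
=\frac{w'}w\Bigl(1-\frac{w'-w}b\Bigr)\le\frac{w'H(w')}{wH(w)}.
\]
Equality forces $u'=u$ and $w'=w$, and therefore $b(w)=w$ and $u^2=\gamma$.
\end{proof}

\begin{theorem}[Global convergence for diagonal Hessians]\label{thm:diagonal}
Let $A=\diag(\lambda_i)$, and consider any orbit of $F$. If $h\le2\epsilon/\lambda_i$, or if $x_{k,i}=0$ for some $k$, then $(x_{k,i},v_{k,i})\to(0,0)$. Otherwise $(x_{k,i},v_{k,i})$ converges to the period-two orbit $(\pm\bar x,\lambda_i^2\bar x^2)$, where $\bar x=h/2-\epsilon/\lambda_i$. In particular, $\ent(F)=0$.
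\end{theorem}

\begin{proof}
Fix a coordinate. If some $y_k$ vanishes, so do all later ones, so assume that none does. If $c\ge1/2$, then $|y_k|$ decreases to a limit $\bar y$. Were $\bar y$ positive, $p_k$ would tend to $c+\bar y/\sqrt\gamma>1/2$, and $|y_k|$ would decay geometrically. Thus $\bar y=0$.

Let $c<1/2$. If $p_k>1$ for all $k$, then $|y_k|$ decreases and $p_k$ is bounded. So $y_k\to0$ and $p_k\to c$, a contradiction. Hence $p_k<1$ for some $k$. From then on $y$ has constant sign, which we may take positive, and $(u,w)$ lies in $\mathcal R$. The function $V$ tends to zero as $u\to0$, as $w\to0$, and as $w\to1-c$. By Lemma~\ref{lem:lyapunov}, the orbit therefore stays in a compact subset of $\mathcal R$, and every limit point gives equality in that lemma. So $(u_k,w_k)\to(\sqrt\gamma,\frac12-c)$, which is the stated cycle.

Every invariant probability measure is carried by recurrent points, and these form a finite set. The variational principle gives $\ent(F)=0$.
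\end{proof}

\section{Forced coordinates}\label{sec:forced}

We now treat $\varphi$ in~\eqref{eq:unit} as given and construct three kinds of bounded solution. A \emph{quiet} coordinate stays within $O(c)$ of zero. A \emph{driving} coordinate stays near the period-two orbit. A \emph{spiking} coordinate is near $1$ at prescribed times and is small at all others.

Fix $\theta\in(0,1)$. In this section the constants $C,\Gamma,q,r,\eta_0$ depend only on $\beta$ and $\theta$. We assume that $\delta>0$ is sufficiently small in terms of $\beta$ and $\theta$, and that
\begin{equation}\label{eq:T0}
0<c\le\delta^3,\qquad T_0=T_0(\delta)=2+\lceil12\log\delta/\log\beta\rceil.
\end{equation}
A \emph{spike train} is a set $N\subset\Z$, possibly empty, whose elements are at least $T_0$ apart. A time $k$ is \emph{regular} if neither $k$ nor $k+1$ belongs to $N$.

For a bounded scalar or vector sequence $z$ and $t\in\Z$, put
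\[
\|z\|_t=\Bigl(\sum_kq^{2|k-t|}|z_k|^2\Bigr)^{1/2}.
\]
We choose $q<1$ so close to $1$ that each exponential kernel below is at most $Cq^{2|k-j|}$. By Young's inequality, such a kernel acts boundedly on $\|\cdot\|_t$, uniformly in $t$. The norm $\sup_t\|\cdot\|_t$ is equivalent to the supremum norm, so estimates for all $t$ allow us to use the contraction principle. Each response $Y$ below is a unique fixed point, and so it commutes with simultaneous time shifts of $\varphi$ and $N$.

\subsection{Quiet and driving coordinates}

\begin{lemma}[Quiet response]\label{lem:quiet}
Let $N$ be a spike train. Suppose $|\varphi_k|\le\theta\sqrt\gamma$ at regular times and $|\varphi_k|\le\theta$ at all others. Then~\eqref{eq:unit} has a solution $Y[\varphi]$ with $|Y[\varphi]_k|\le\Gamma c\sup|\varphi|$. For two such forcings, $\|Y[\varphi]-Y[\varphi']\|_t\le\Gamma c\|\varphi-\varphi'\|_t$.
\end{lemma}

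\begin{proof}
We solve for $u_k=y_k/p_k$ and $s_k=w_k/c$. Let $\theta_1=(1+\theta)/2$, and let $\mathcal U$ be the set of sequences $u$ that obey the bounds on $\varphi$ with $\theta_1$ in place of $\theta$. The memory equation is
\[
s_{k+1}=\sqrt{\beta s_k^2+u_k^2(1+s_{k+1})^2}.
\]
It determines $s_{k+1}$ uniquely, since its right side is $|u_k|$-Lipschitz in $s_{k+1}$. For two solutions, $D_k=|s_k-s_k'|$ satisfies
\[
D_{k+1}-\sqrt{\beta D_k^2+u_k^2D_{k+1}^2}\le|u_k-u_k'|(1+s'_{k+1})
\]
by the triangle inequality in $\R^2$. As a function of $D_{k+1}$, the left side has slope at least $1-\theta_1$ and vanishes at $\mu_kD_k$, where $\mu_k=\sqrt{\beta/(1-u_k^2)}$. Hence
\begin{equation}\label{eq:quiet-step}
D_{k+1}\le\mu_kD_k+C|u_k-u_k'|(1+s'_{k+1}).
\end{equation}
At regular times $\mu_k\le\bar\mu:=\sqrt{\beta/(1-\theta_1^2\gamma)}<1$, and $\mu_k\le C$ at the others. Since $T_0$ is large, a product of $\ell$ consecutive factors is at most $C\bar\mu^{\ell/2}$. Comparison with $u'=s'=0$ in~\eqref{eq:quiet-step} bounds by $C$ every solution started from zero. Letting the starting time tend to $-\infty$, we obtain a unique bounded two-sided solution $s$, and $\|s-s'\|_t\le C\|u-u'\|_t$.

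Set $y[u]_k=cu_k(1+s_{k+1})$. This sequence is $O(c)$ and is $Cc$-Lipschitz in $u$. Equation~\eqref{eq:unit} now reads $u=\varphi+Sy[u]$. For small $c$ the right side is a contraction of $\mathcal U$, and its fixed point is $2$-Lipschitz in $\varphi$. This gives the Lipschitz bound for $Y[\varphi]=y[u]$. The pointwise bound follows because $Y[0]=0$.
\end{proof}

\begin{lemma}[Driving response]\label{lem:driver}
There is $r\in(0,\sqrt\beta/16]$ such that, if $\sup|\varphi|\le r$, then~\eqref{eq:unit} has a solution $Y[\varphi]$ with values in $(0,1)$ and $|Y[\varphi]_k-\sqrt\gamma/2|\le\Gamma(c+\sup|\varphi|)$. For two such forcings, $\|Y[\varphi]-Y[\varphi']\|_t\le\Gamma\|\varphi-\varphi'\|_t$.
\end{lemma}

\begin{proof}
The unforced map $(y_k,w_k)\mapsto(y_{k+1},w_{k+1})$ fixes $(\frac12-c)(\sqrt\gamma,1)$. At $c=0$ its derivative there is
\[
\begin{pmatrix}1-2\gamma&-2\beta\sqrt\gamma\\ \sqrt\gamma&\beta\end{pmatrix},
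\]
with determinant $\beta$ and trace $3\beta-1$. Since $|3\beta-1|<1+\beta$, both eigenvalues lie in the open unit disk. In an adapted norm, the map therefore contracts a small ball by a factor $\mu<1$, uniformly for small $c$. The forcing adds $(-\varphi_k,0)$, so the forced maps preserve the ball if $r$ is small. There is then exactly one two-sided orbit in the ball, and the orbits of two forcings differ at time $k$ by at most $C\sum_{j<k}\mu^{k-j}|\varphi_j-\varphi_j'|$. Both estimates follow, the first by taking $\varphi'=0$.
\end{proof}

\subsection{Spiking coordinates}

The next lemma is the source of chaos. To see the idea, take $\varphi\equiv\delta$ and ignore $c$. When $y_k$ is positive and much larger than $w_k$, we have $y_k/p_k\approx1$. So a coordinate with negligible memory moves from a small value $y>0$ to about $1-y-\delta$, and then back to about $y$, now with memory close to $1$. As this memory decays, the equation is nearly linear and eventually expanding, and just one value of $y$ lets the coordinate come to rest. That value is a positive multiple of $\delta$, so it has the sign needed to start the spike.

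\begin{lemma}[Spiking response]\label{lem:spike}
Let $N$ be a spike train, and suppose $|\varphi_k-\delta|\le r\delta$ for all $k$. Then~\eqref{eq:unit} has a solution $Y_N[\varphi]$ with
\[
|Y_N[\varphi]_k-\one_N(k)|\le\Gamma\delta\le\tfrac14,\qquad
\|Y_N[\varphi]-Y_N[\varphi']\|_t\le\Gamma\|\varphi-\varphi'\|_t.
\]
Moreover $|Y_\emptyset[\varphi]_k|\le c$. If two spike trains $N,N'$ agree on $[t-\ell,t+\ell]$, then $\|Y_N[\varphi]-Y_{N'}[\varphi]\|_t\le\Gamma q^\ell$.
\end{lemma}

\begin{proof}
Put $\rho=\beta^{1/4}$, so that $\rho^{T_0-2}\le\delta^3$. Let $a_k$ be the distance from $k$ back to the latest $n\in N$ with $n\le k$, and let $a_k=\infty$ if there is none. For a constant $M$ chosen below, let $\mathcal B$ be the set of sequences with
\[
|y_k|\le M\delta(\rho^{a_k}+c)\quad(k\text{ regular}),\qquad
r\delta\le y_{n-1}\le M\delta,\quad 1-M\delta\le y_n\le1\quad(n\in N).
\]
The constants $C_0,C_1,C_2$ will not depend on $M$. Those in $O(\cdot)$ may, and $\delta$ is taken small after $M$ is fixed.

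\emph{Step 1: the memory.} Let $y\in\mathcal B$ and let $k$ be regular, so that $a_k\ge1$. For $j\le k$ we have $a_k\le a_j+k-j$. Summing separately over nonregular and regular $j$ gives
\[
w_{k+1}\le\sum_{j\le k}\rho^{2(k-j)}|y_j|
\le\frac{1+M\delta}{1-\rho^{2T_0}}\,\rho^{2a_k}+\frac{M\delta}{1-\rho}(\rho^{a_k}+c)
\le\rho^{a_k}+c.
\]
Thus $p_k\le(1+\rho)/2$, and
\begin{equation}\label{eq:mu}
\mu_k:=\frac{p_k}{1-p_k}\le C_0(\rho^{a_k}+c),\qquad C_0=\frac4{1-\rho}.
\end{equation}
For $n\in N$, the choice $k=n-2$ gives $w_{n-1}\le2\delta^3$, and then $w_n\le2M\delta$.

For $k\in\{n-1,n\}$ put $e_k=1-y_k/p_k=e(y_k,w_k)$, where $e(y,w)=1-y/(\sqrt{\beta w^2+y^2}+c)$. For $y>0$ and $w\ge0$,
\[
0\le e\le\frac{w^2}{y^2}+\frac cy,\qquad
|\partial_ye|\le\frac{w^2}{y^3}+\frac c{y^2},\qquad
|\partial_we|\le\frac w{y^2}.
\]
On each of the convex sets $\{y\ge r\delta,\ w\le2\delta^3\}$ and $\{y\ge\frac12,\ w\le2M\delta\}$ we therefore have
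\begin{equation}\label{eq:e}
e=O(\delta^2),\qquad\nabla e=O(\delta).
\end{equation}

\emph{Step 2: a linear problem.} Compute $\mu$ and $e$ from $y\in\mathcal B$, and consider
\begin{equation}\label{eq:linear}
\begin{aligned}
z_k&=\mu_k(z_{k+1}+\varphi_k)&&(k\text{ regular}),\\
z_{n-1}&=z_{n+1}+\varphi_n-\varphi_{n-1}+e_n-e_{n-1}&&(n\in N),\\
z_n&=-z_{n+1}+1-e_n-\varphi_n&&(n\in N).
\end{aligned}
\end{equation}
When $z=y$, this system is equivalent to~\eqref{eq:unit}. Each line expresses $z_k$ as a multiple of a later entry plus a source $f_k$. By~\eqref{eq:mu}, the coefficients have modulus at most $2C_0$, and at most $1/4$ except within a fixed distance of $N$. Since $T_0$ is large, the product of the coefficients leading from $k$ to $j$ has modulus at most $C_12^{k-j}$. So for any bounded sources there is a unique bounded solution, and
\begin{equation}\label{eq:green}
|z_k|\le C_1\sum_{j\ge k}2^{k-j}|f_j|.
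\end{equation}

\emph{Step 3: the solution lies in $\mathcal B$.} The equations for $k\notin N$ involve no entry indexed by $N$, and their sources are at most $4C_0\delta$. Hence $|z_k|\le C_2\delta$ for $k\notin N$. Set $M=C_0(C_2+2)$. Then~\eqref{eq:mu} and~\eqref{eq:linear} give the required bound at regular times, as well as $z_{n-1}\le M\delta$ and $z_n\ge1-M\delta$.

For the other two bounds, fix $n\in N$. The times $n+1,\dots,n+T_0-2$ are regular, and $|z_{n+T_0-2}|\le2M\delta^4\le\delta/2$. Since $\varphi\ge\delta/2$, backward induction gives $z_k\ge0$ for $n+1\le k\le n+T_0-3$. Also $\mu_{n+1}\ge w_{n+2}\ge\sqrt\beta\,y_n\ge\sqrt\beta/2$. Therefore
\[
z_{n+1}\ge\sqrt\beta\,\delta/4\ge4r\delta,\qquad
z_{n-1}\ge4r\delta-2r\delta-O(\delta^2)\ge r\delta,\qquad z_n\le1.
\]

\emph{Step 4: contraction.} Let $z'$ correspond to $(y',\varphi')$. Then $z-z'$ solves the system with the coefficients of $y$ and new sources. At a regular time the source is
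\[
(\mu_k-\mu_k')(z'_{k+1}+\varphi'_k)+\mu_k(\varphi_k-\varphi_k'),
\]
whose first term is $O(\delta)|w_{k+1}-w'_{k+1}|$. At times $n-1$ and $n$ the source consists of differences of $e$ and of $\varphi$. By \eqref{eq:wlip}, \eqref{eq:e}, and~\eqref{eq:green},
\[
\|z-z'\|_t\le O(\delta)\|y-y'\|_t+C\|\varphi-\varphi'\|_t.
\]
So $y\mapsto z$ has a unique fixed point $Y_N[\varphi]$ in $\mathcal B$, with the stated bounds.

Finally, compare the fixed points $y$ and $y'$ for $N$ and $N'$. For $|k-t|<\ell$ they satisfy equations of the same type, and the source estimates above apply. At all other times the sources for $y-y'$ are bounded by a constant. Hence $\|y-y'\|_t\le O(\delta)\|y-y'\|_t+Cq^\ell$, which proves the last assertion.
\end{proof}

\subsection{Coupling the coordinates}

Give each of the $d$ coordinates one of the three roles, together with a spike train where the role needs one. Let $I$ be the set of quiet coordinates and $J$ its complement. We now write $c=\max_ic_i$, still subject to~\eqref{eq:T0}.

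Each lemma requires every $\varphi_k$ to lie in a certain interval. We extend the responses to all bounded forcings by first \emph{clipping} each $\varphi_k$ to its interval. This preserves the Lipschitz bounds. Let $\mathcal Y$ be the resulting map on vector sequences, whose entries are bounded by $2$. If $y=\mathcal Y(ESy)$ and clipping does not alter $ESy$, we call $y$ \emph{unclipped}. An unclipped solution satisfies \eqref{eq:unit}--\eqref{eq:coupling}, so it is an orbit of RMSProp. Put
\[
\tn y_t=\|y_J\|_t+c^{-1/2}\|y_I\|_t.
\]

\begin{proposition}[Coupled responses]\label{prop:network}
There is $\eta_0\in(0,1)$ such that, if $\|E_{JJ}\|+\sqrt c\,\|E\|\le\eta\le\eta_0$, then $y=\mathcal Y(ESy)$ has a unique bounded solution. For every bounded sequence $z$ and every $t$,
\begin{align}
\tn{y-z}_t&\le2\,\tn{\mathcal Y(ESz)-z}_t,\label{eq:residual}\\
\|(ESz)_J\|_t&\le C\eta\,\tn z_t.\label{eq:activefield}
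\end{align}
\end{proposition}

\begin{proof}
Splitting $E$ into blocks gives $\|(Ez)_J\|_t\le\eta\tn z_t$ and $\sqrt c\,\|(Ez)_I\|_t\le\eta\tn z_t$. Since $S$ has norm at most $1+1/q$, we obtain~\eqref{eq:activefield}. The three lemmas give
\[
\tn{\mathcal Y(\varphi)-\mathcal Y(\varphi')}_t\le\Gamma\|(\varphi-\varphi')_J\|_t+\Gamma\sqrt c\,\|(\varphi-\varphi')_I\|_t.
\]
So $z\mapsto\mathcal Y(ESz)$ has Lipschitz constant at most $2\Gamma(1+1/q)\eta_0$, which we make at most $1/2$. The contraction principle gives the solution and~\eqref{eq:residual}.
\end{proof}

\begin{lemma}[From spike trains to horseshoes]\label{lem:coding}
Assume the hypothesis of Proposition~\ref{prop:network}, and let $T$ be even. Suppose we have $M\ge2$ distinct symbols, each prescribing the spike times of the spiking coordinates within a block of $T$ steps. Suppose that every two-sided concatenation of symbols gives spike trains whose solution is unclipped. Here the quiet coordinates use either the empty train or the train of a fixed spiking coordinate. Then $F$ has an $(M,T)$-horseshoe.
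\end{lemma}

\begin{proof}
Each two-sided sequence $\omega$ of symbols gives an orbit $Z^\omega_k=(x_k,v_k)$, and these orbits are uniformly bounded. By uniqueness, and because $T$ is even, $Z^{\mathrm{shift}\,\omega}_0=Z^\omega_T$. In particular, periodic sequences give periodic orbits. Let $\Lambda$ be the closure of the set of all $Z_0^\omega$. A spiking coordinate has $|y_k|\ge3/4$ at its spike times and $|y_k|\le1/4$ otherwise. These conditions are closed and disjoint, so reading off the symbols along the forward orbit defines the required continuous map $\pi$ on $\Lambda$.
\end{proof}

\section{Horseshoes for generic Hessians}\label{sec:generic}

\subsection{A test on two columns}

One driving coordinate and one spiking coordinate are enough for a horseshoe, provided all the others can remain quiet.

\begin{theorem}[Criterion for a horseshoe]\label{thm:criterion}
For all $\beta,\theta\in(0,1)$ there is $\delta_0>0$ with the following property. Suppose $\Sigma=A^{-1}$ has indices $i\ne j$ such that
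\begin{equation}\label{eq:criterion}
0<|\Sigma_{ij}|\le\delta_0\min\{\Sigma_{ii},\Sigma_{jj}\},\qquad
\frac{|\Sigma_{li}|}{\Sigma_{ii}}+\frac{|\Sigma_{lj}|}{\Sigma_{jj}}\le\theta\quad\text{for all }l\ne i,j.
\end{equation}
Put $\delta=\sqrt\gamma\,|\Sigma_{ij}|/\Sigma_{ii}$. Then there is $C_A$, depending on $A,\beta,\theta$, such that $F$ has a $(2,2T_0(\delta))$-horseshoe for every $h\ge C_A\epsilon$. For these $h$ and every spike train $N$, there is a bounded two-sided orbit with
\[
\Bigl|\frac{\sqrt\gamma\,\Sigma_{ii}}h\,|(Ax_k)_i|-\one_N(k)\Bigr|\le\frac14\qquad\text{for all }k\in\Z.
\]
\end{theorem}

\begin{proof}
Changing the sign of $x_i$ conjugates $F$ to the RMSProp map of the matrix whose $i$th row and column have changed sign. So we may assume $\Sigma_{ij}>0$. Take $\tau_l=\Sigma_{ll}$. Then $E$ has zero diagonal, its other entries are $E_{lm}=\Sigma_{lm}/\Sigma_{mm}$, and $\delta=\sqrt\gamma\,E_{ij}\le\delta_0$.

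Apply Section~\ref{sec:forced} with $\theta'=(1+\theta)/2$ in place of $\theta$. Let $i$ spike with train $N$, let $j$ drive, and let all other coordinates be quiet with train $N$. Since $\|E_{JJ}\|\le\delta_0$, Proposition~\ref{prop:network} applies when $\delta_0\le\eta_0/2$ and $h/\epsilon$ is large. We check that its solution is unclipped. Below, $C$ depends only on $\beta$ and $\theta$, while $o(1)$ tends to zero as $h/\epsilon\to\infty$ with $A$ fixed, uniformly in $N$ and $k$.

The quiet coordinates are $O(c)$, so they contribute $o(1)$ to each entry of $\varphi=ESy$. For the driver, $|\varphi_{k,j}|\le4\delta_0+o(1)$. Lemma~\ref{lem:driver} then gives $|(Sy)_{k,j}-\sqrt\gamma|\le C\delta_0+o(1)$. For the spiking coordinate, $\varphi_{k,i}=E_{ij}(Sy)_{k,j}+o(1)$, and hence
\[
|\varphi_{k,i}-\delta|\le C\delta_0\delta+o(1).
\]
For a quiet coordinate $l$, condition~\eqref{eq:criterion} gives
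\[
|\varphi_{k,l}|\le\theta\max\{|(Sy)_{k,i}|,|(Sy)_{k,j}|\}+o(1).
\]
The maximum is at most $\sqrt\gamma+C\delta_0+o(1)$ at regular times and $1+C\delta_0+o(1)$ otherwise. Choose $\delta_0$ small and then $h/\epsilon$ large. All forcings then lie inside their intervals, with a margin independent of $N$, $k$, and $h$.

This gives the stated orbits. For the horseshoe, apply Lemma~\ref{lem:coding} with $T=2T_0$ and two symbols: a spike at the start of the block, or no spike.
\end{proof}

\begin{remark}
When $A$ is close to the identity, the loss along these orbits is about $h^2/8$ at times outside $N$ and about $h^2/8+h^2/(2\gamma)$ at times in $N$. Thus any sufficiently separated pattern of loss spikes occurs on one fixed convex quadratic.
\end{remark}

\subsection{Almost every Hessian}

We next show that, in high dimension, a bound on the condition number forces the upper bounds in~\eqref{eq:criterion}.

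\begin{theorem}[Horseshoes for almost every Hessian]\label{thm:generic}
For every $\beta\in(0,1)$ and $\kappa>1$ there is $d_0$ such that the following holds for all $d\ge d_0$. If $A$ has condition number at most $\kappa$ and $A^{-1}$ has no zero entry, then $F$ has a horseshoe for all sufficiently large $h$, and $\liminf_{h\to\infty}\ent(F)>0$. In particular, for any nonconstant spectrum with condition number at most $\kappa$, this holds for an open set of orientations of full Haar measure.
\end{theorem}

\begin{proof}
Condition~\eqref{eq:criterion} is unchanged by scaling, so assume $I_d\preceq\Sigma\preceq\kappa I_d$. Each row of $\Sigma$ then has norm at most $\kappa$. Call $j$ \emph{dominant} if $|\Sigma_{lj}|\le\Sigma_{jj}-\frac12$ for all $l\ne j$. If $j$ is not dominant, choose an index $l(j)$ at which the inequality fails. Testing $\Sigma\succeq I_d$ on $e_l\pm e_j$, with $l=l(j)$, gives
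\[
\Sigma_{ll}\ge2+2|\Sigma_{lj}|-\Sigma_{jj}>\Sigma_{jj}+1.
\]
So iteration of $j\mapsto l(j)$ reaches a dominant index in fewer than $\kappa$ steps. Since $|\Sigma_{l(j)j}|>1/2$, each index has at most $4\kappa^2$ preimages. The number $g$ of dominant indices is therefore at least $d/(4\kappa^2)^{\kappa+1}$.

For each $i$ we have $\sum_j\sum_l\Sigma_{li}^2\Sigma_{lj}^2\le\kappa^4$. Fix a dominant $i$. There is then a dominant $j\ne i$ with
\[
|\Sigma_{li}\Sigma_{lj}|\le\zeta^2\quad\text{for all }l,\qquad\text{where }\zeta=\kappa(g-1)^{-1/4}.
\]
Taking $l=i$ gives $|\Sigma_{ij}|\le\zeta^2$. For $l\ne i,j$, one of the two ratios in~\eqref{eq:criterion} is at most $\zeta$, and the other is at most $1-1/(2\kappa)$ by dominance. Since $\zeta\to0$ as $d\to\infty$ and $\Sigma_{ij}\ne0$, Theorem~\ref{thm:criterion} applies with $\theta=1-1/(4\kappa)$ once $d$ is large.

For a nonconstant spectrum, each entry of $Q\diag(1/\lambda_i)Q^\top$ is a real-analytic function of $Q\in SO(d)$ that does not vanish identically. Its zero set is closed and has measure zero.
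\end{proof}

\begin{corollary}[Nearly diagonal Hessians]\label{cor:iff}
Fix $\beta$ and $d\ge2$. Every positive diagonal matrix has a neighborhood in which $\ent(F)>0$ for all sufficiently large $h$ if and only if $A$ is not diagonal.
\end{corollary}

\begin{proof}
If $A$ is not diagonal, then $\Sigma_{ij}\ne0$ for some $i\ne j$. In a small enough neighborhood, any such pair satisfies~\eqref{eq:criterion} with $\theta=1/2$. The converse is Theorem~\ref{thm:diagonal}.
\end{proof}

\begin{corollary}[Nonquadratic losses]\label{cor:smooth}
Let a $C^2$ loss $L$ have a local minimum $x_*$ whose Hessian $A$ is positive definite and satisfies the hypothesis of Theorem~\ref{thm:criterion} or~\ref{thm:generic}. There are $C_A,h_0>0$, independent of $\epsilon$, such that RMSProp for $L$ has a horseshoe near $(x_*,0)$ whenever $C_A\epsilon\le h\le h_0$.
\end{corollary}

\begin{proof}
Replace $Ax$ by $g=\nabla L(x)$ in~\eqref{eq:map} and~\eqref{eq:normal}. By the inverse function theorem, $x-x_*=\Sigma g+R(g)$ near $x_*$, where $R$ is $C^1$, $R(0)=0$, and $DR(0)=0$. The only change to \eqref{eq:unit}--\eqref{eq:coupling} is that $\varphi_k$ gains the term $R_k(y_k)+R_{k+1}(y_{k+1})$, where
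\[
R_k(y)=(-1)^k\frac{\sqrt\gamma}h\,R\Bigl((-1)^k\frac h{\sqrt\gamma}\mathcal T^{-1}y\Bigr).
\]
This has period two in $k$. On the cube $[-2,2]^d$, where $\mathcal Y$ takes its values, both the size and the Lipschitz constant of $R_k$ tend to zero with $h$. For small $h$ the map in Proposition~\ref{prop:network} thus remains a contraction on sequences in this cube, and the margin in the proof of Theorem~\ref{thm:criterion} absorbs the new term.
\end{proof}

\section{Entropy for random orientations}\label{sec:random}

We now let many coordinates spike at once, at a learning rate that does not grow with $d$. Let $A=Q\diag(\lambda_i)Q^\top$, with $Q$ Haar distributed on $SO(d)$. For constants $K\ge1$ and $\sigma>0$, assume
\begin{equation}\label{eq:spectrum}
\tau:=\frac1d\sum_i\frac1{\lambda_i},\qquad
\max_i\frac1{\tau\lambda_i}\le K,\qquad
\frac1d\sum_i\Bigl(\frac1{\tau\lambda_i}-1\Bigr)^2\ge\sigma^2.
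\end{equation}
Take every $\tau_i$ equal to $\tau$. Then $c=\tau\epsilon/h$, and $E$ is symmetric with trace zero and $\|E\|\le K$.

Proposition~\ref{prop:network} controls the forcing in the Euclidean norm, but an unclipped solution needs a bound on every entry. We obtain such bounds from the Gromov--Milman concentration inequality~\cite[Chapter~5]{Meckes}. It says that if $f:SO(N)\to\R$ is $B$-Lipschitz for $\|\cdot\|_F$ and $N\ge3$, then
\begin{equation}\label{eq:GM}
\mathbb P\bigl(|f-\mathbb Ef|\ge s\bigr)\le2\exp\bigl(-Ns^2/(CB^2)\bigr),
\end{equation}
where $C$ is an absolute constant.

\subsection{Choice of roles}

Use Section~\ref{sec:forced} with $\theta=1/2$ and a fixed admissible $\delta=\delta(\beta)$. Two small constants $\alpha>0$ and $\eta\in(0,\eta_0]$ will be chosen at the end, and we assume
\begin{equation}\label{eq:csmall}
c\le\delta^3,\qquad4K\sqrt c\le\eta.
\end{equation}
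From now on $C$ may depend on $\beta,K,\sigma$, but not on $\alpha,\eta,c,d$. The notation $o(1)$ refers to $d\to\infty$ and is uniform in $c$ and in the spectrum.

The linear response of the quiet coordinates changes the coupling slightly. To account for this, put
\[
\chi=\frac c{1-2c},\qquad\widehat E=(I_d-2\chi E)^{-1}E.
\]
By~\eqref{eq:csmall}, $2\chi K\le1/4$. So $\|\widehat E\|\le2K$, and $x/(1-2\chi x)$ has derivative at least $1/2$ on $[-K,K]$. The standard deviation $\hat\sigma$ of the eigenvalues of $\widehat E$ therefore lies in $[\sigma/2,2K]$. Define
\begin{equation}\label{eq:mn}
n=\Bigl\lfloor\frac{\alpha d}{\log d}\Bigr\rfloor,\qquad
m=\Bigl\lfloor\frac{\gamma\hat\sigma^2n^2}{2\pi\delta^2d}\Bigr\rfloor.
\end{equation}
For large $d$ we have $3\le m\le n$ and $n\le C\sqrt{md}$. Fix disjoint sets $P$ and $R$ of $m$ and $n$ coordinates, and put
\[
\xi=\widehat E\one_P,\qquad D=\{j\in R:\xi_j>0\}.
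\]
The coordinates in $P$ spike, those in $D$ drive, and the rest are quiet with the empty train. Thus $J=P\cup D$. We call $P$, $D$, and $I$ the three \emph{classes}. The drivers are selected so that their small effects on $P$ add up. Let $\xi^\perp$ be the part of $\xi$ orthogonal to $\one_P$, and put $\nu=\xi^\perp/|\xi^\perp|$.

\begin{lemma}[A typical orientation]\label{lem:typical}
With probability $1-o(1)$ we have $\|E_{JJ}\|\le\eta/2$ and
\begin{equation}\label{eq:typical}
\begin{gathered}
|\xi^\perp|=(1+o(1))\hat\sigma\sqrt m,\qquad|D|\ge\frac n3,\qquad
\sum_{j\in D}\nu_j=\frac{(1+o(1))\,n}{\sqrt{2\pi d}},\\
\sum_{j\in D}\nu_j^2\le\frac nd,\qquad
\max_i|\nu_i|\le3\sqrt{\frac{\log d}d},\qquad
\sum_i\nu_i^4\le\frac4d.
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
For a fixed unit vector $e$, the function $e^\top Ee$ of $Q$ has mean zero and is $2K$-Lipschitz. Apply~\eqref{eq:GM} on a $\frac14$-net of the unit sphere of $\R^{P\cup R}$ with at most $9^{2n}$ points. The block of $E$ on $P\cup R$ then has norm at most $\eta/2$, except with probability $2\cdot9^{2n}\exp(-d\eta^2/C)=o(1)$.

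For $e=\one_P/\sqrt m$ we have $|\xi^\perp|^2/m=e^\top\widehat E^2e-(e^\top\widehat Ee)^2$. By~\eqref{eq:GM}, this is $\hat\sigma^2+o(1)$ with probability $1-o(1)$. By rotation invariance, $\nu$ has the law of $g/|g|$, where $g$ is a standard Gaussian vector in $\one_P^\perp$. The entries of $g$ outside $P$ are independent standard normals, and those in $P$ have variance at most one. The remaining claims follow from the law of large numbers and the Gaussian tail bound.
\end{proof}

To define a solution for every orientation, let $\check E$ be the Frobenius-nearest symmetric matrix to $E$ whose $J\times J$ block has norm at most $\eta/2$. It is obtained by truncating the eigenvalues of that block, so $\|\check E\|\le2K$. For fixed $J$, the map $E\mapsto\check E$ is $1$-Lipschitz for $\|\cdot\|_F$ and commutes with permutations that preserve $J$. On the event of Lemma~\ref{lem:typical}, $\check E=E$.

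Given spike trains for the coordinates in $P$, let $y$ be the solution from Proposition~\ref{prop:network} for $\check E$, and put $\varphi=\check ESy$. Since the quiet response to zero is zero, \eqref{eq:residual} with $z=0$ and~\eqref{eq:activefield} give
\begin{equation}\label{eq:l2}
\tn y_k\le C\sqrt n,\qquad|\varphi_k|\le C\sqrt n,\qquad|\varphi_{k,J}|\le C\eta\sqrt n.
\end{equation}
Now keep the roles fixed, and let $y'$ correspond to another symmetric matrix $E'$ with $\|E'\|\le K$. Then~\eqref{eq:residual} with $z=y'$ gives $\tn{y-y'}_k\le C\sqrt n\,\|E-E'\|_F$, and so
\begin{equation}\label{eq:Elip}
|\varphi_k(E)-\varphi_k(E')|\le C\sqrt n\,\|E-E'\|_F.
\end{equation}

\subsection{Estimates for the forcing}

\begin{lemma}[The forcing is nearly constant on each class]\label{lem:flat}
Condition on a value of $\xi$ satisfying~\eqref{eq:typical}, and fix the spike trains and a time $k$. With conditional probability at least $1-d^{-3}$,
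\begin{equation}\label{eq:flat}
|\varphi_{k,i}-\varphi_{k,i'}|\le C(\sqrt\alpha+\eta)\qquad\text{whenever $i,i'$ lie in the same class.}
\end{equation}
With conditional probability $1-o(1)$, also $\sum_{i\in I}\varphi_{k,i}^4\le Cn^2/d$.
\end{lemma}

\begin{proof}
Let $\mathcal G\cong SO(d-2)$ be the group of rotations that fix $\one_P$ and $\nu$. Conjugation by a rotation $U$ fixing $\one_P$ preserves the law of $E$ and sends $\xi$ to $U\xi$. So the conditional law of $E$ is invariant under $\mathcal G$. It therefore suffices to prove the claims for the uniform measure on each $\mathcal G$-orbit, to which $\mathbb E$ and $\mathbb P$ now refer. We omit the index $k$. By~\eqref{eq:GM} and~\eqref{eq:Elip},
\begin{equation}\label{eq:tail}
\mathbb P\bigl(|\varphi_i-\mathbb E\varphi_i|\ge s\bigr)\le2\exp\bigl(-ds^2/(Cn)\bigr).
\end{equation}

We next compare the means. Let $i,i',i''$ be distinct members of one class, and let $\Pi$ be the matrix of the three-cycle on them that sends $i'$ to $i$. If the class is $D$ or $I$, uniqueness gives $\varphi_i(\Pi E\Pi^\top)=\varphi_{i'}(E)$. If the class is $P$, this identity holds after the three spike trains are permuted too. By~\eqref{eq:residual}, permuting them changes $y$ by at most $C$ in $\tn\cdot_k$. By~\eqref{eq:activefield}, it changes $\varphi_i$ by at most $C\eta$.

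The rotation $\Pi$ fixes $\one_P$ but moves $\nu$ slightly. Let $O$ be the rotation in the plane of $\Pi\nu$ and $\nu$ that takes the first to the second. Then $O\Pi\in\mathcal G$ and $\|O-I_d\|_F=\sqrt2\,|\Pi\nu-\nu|$. Invariance under $O\Pi$ and~\eqref{eq:Elip} give
\begin{equation}\label{eq:means}
|\mathbb E\varphi_i-\mathbb E\varphi_{i'}|\le C\sqrt n\,\bigl(|\nu_i|+|\nu_{i'}|+|\nu_{i''}|\bigr)+C\eta\,\one_P(i).
\end{equation}
By~\eqref{eq:mn} and~\eqref{eq:typical}, the right side is at most $C(\sqrt\alpha+\eta)$. If $s$ is a large multiple of $\sqrt\alpha$, the probability in~\eqref{eq:tail} is at most $d^{-4}$. A union bound proves~\eqref{eq:flat}.

For $i\in I$, average~\eqref{eq:means} over $i'\in I$, always choosing $i''$ with $|\nu_{i''}|\le C/\sqrt d$. The average of $|\nu_{i'}|$ is at most $C/\sqrt d$. By~\eqref{eq:l2}, the average of $|\varphi_{i'}|$ is at most $C\sqrt{n/d}$. Hence $|\mathbb E\varphi_i|\le C\sqrt n\,(|\nu_i|+d^{-1/2})$. Together with~\eqref{eq:tail} and~\eqref{eq:typical}, this gives $\mathbb E\sum_I\varphi_i^4\le Cn^2/d$. The function $(\sum_I\varphi_i^4)^{1/4}$ is $C\sqrt n$-Lipschitz, so the last claim follows from~\eqref{eq:GM} with $s=\sqrt n\,d^{-1/4}$.
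\end{proof}

When every spike train is empty, the solution is constant in time, by uniqueness. We denote it and its forcing by $y^0,\varphi^0\in\R^d$.

\begin{lemma}[Mean forcing of the spiking class]\label{lem:mean}
If $\alpha$ and $\eta$ are small enough, then with probability $1-o(1)$ the average $\bar\varphi$ of $\varphi^0$ over $P$ satisfies $|\bar\varphi-\delta|\le C\eta+o(1)$.
\end{lemma}

\begin{proof}
Work on the events of Lemmas~\ref{lem:typical} and~\ref{lem:flat}. Put $z=y^0-\chi\varphi^0$. Since $\varphi^0=2Ey^0$, we have $\varphi^0=2\widehat Ez$, and hence
\[
\bar\varphi=\frac2m\,\xi^\top z,\qquad|\xi|\le2K\sqrt m.
\]
We estimate the contribution of each class.

\emph{Quiet coordinates.} Let $f$ be the clipped value of $\varphi^0_i$. For a constant sequence, \eqref{eq:unit} reads
\[
(1-2c)y_i^0=cf+|y_i^0|(2y_i^0+f)/\sqrt\gamma.
\]
Here $|y_i^0|\le\Gamma c|f|$. Also $|f-\varphi_i^0|\le C(\varphi_i^0)^2$, since clipping acts only when $|\varphi_i^0|>\sqrt\gamma/2$. Thus $|z_i|\le Cc(\varphi_i^0)^2$, and Lemma~\ref{lem:flat} gives $|z_I|\le Ccn/\sqrt d$. The contribution to $\bar\varphi$ is at most $Ccn/\sqrt{md}\le Cc$.

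\emph{Spiking coordinates.} Here $|y_i^0|\le c$, and $|\varphi_i^0|\le|\bar\varphi|+1$ by~\eqref{eq:flat}. The contribution is at most $Cc(1+|\bar\varphi|)$.

\emph{Driving coordinates.} Lemma~\ref{lem:driver} gives $|2z_j-\sqrt\gamma|\le C(c+|\varphi_j^0|)$. Since $c\le\eta$, \eqref{eq:l2} shows that these errors have Euclidean norm at most $C\eta\sqrt n$. For $j\in D$ we have $\xi_j=|\xi^\perp|\nu_j$, so $|\xi_D|\le C\sqrt{mn/d}$. Up to an error $C\eta n/\sqrt{md}\le C\eta$, the contribution is
\[
\frac{\sqrt\gamma}m\sum_{j\in D}\xi_j=(1+o(1))\frac{\sqrt\gamma\,\hat\sigma n}{\sqrt{2\pi md}}=(1+o(1))\delta,
\]
by~\eqref{eq:typical} and~\eqref{eq:mn}.

Altogether $|\bar\varphi-\delta|\le C\eta(1+|\bar\varphi|)+o(1)$, which gives the claim for small $\eta$.
\end{proof}

\subsection{The entropy bound}

\begin{theorem}[Entropy for a random orientation]\label{thm:random}
Fix $\beta\in(0,1)$, $K\ge1$, and $\sigma>0$. There are a constant $C_*$ and a sequence $p_d\to0$, depending only on these parameters, with the following property. If the spectrum satisfies~\eqref{eq:spectrum} and $h\ge C_*\tau\epsilon$, then with probability at least $1-p_d$ over the orientation, $F$ has a horseshoe and
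\[
\ent(F)\ge\frac{d}{C_*(\log d)^2}.
\]
\end{theorem}

\begin{proof}
Let $\ell=\lceil C_3\log d\rceil$ and $T=2\ell T_0$, with $C_3$ so large that $q^{T/4}\le d^{-2}$. A \emph{symbol} assigns to each $i\in P$ a subset of $\{T_0,2T_0,\dots,\ell T_0\}$. There are $2^{m\ell}$ symbols. For a symbol $s$, let $y^s$ and $\varphi^s$ be the solution and forcing when these subsets are the entire spike trains. Call $s$ \emph{good} if $\varphi^s$ satisfies~\eqref{eq:flat} at all times $-T/4\le k<3T/4$.

Conditionally on $\xi$ satisfying~\eqref{eq:typical}, each symbol fails to be good with probability at most $Td^{-3}$. By Markov's inequality, at least half the symbols are good with probability $1-o(1)$. Assume this, together with the conclusions of Lemmas~\ref{lem:typical} and~\ref{lem:mean}.

\emph{One block.} The responses defining $y^s$ and $y^0$ differ in at most $m$ coordinates, so~\eqref{eq:residual} gives $\tn{y^s-y^0}_k\le C\sqrt m$. By~\eqref{eq:activefield}, the average of $\varphi_k^s$ over $P$ is within $C\eta$ of $\bar\varphi$. By~\eqref{eq:l2}, its averages over $D$ and $I$ have modulus at most $C\eta$ and $C\sqrt{n/d}$, respectively. For a good symbol we conclude that
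\begin{equation}\label{eq:final}
|\varphi^s_{k,i}-\delta\,\one_P(i)|\le C(\sqrt\alpha+\eta)+o(1)
\qquad\text{for all $i$ and }-T/4\le k<3T/4.
\end{equation}

\emph{Concatenation.} Take any two-sided sequence $(s_j)$ of good symbols, and place the spikes of $s_j$ at their times shifted by $jT$. Let $y$ and $\varphi$ be the resulting solution and forcing. Given $k$, choose $j$ with $-T/4\le k-jT<3T/4$, and let $z$ be $y^{s_j}$ shifted by $jT$. The spike trains defining $y$ and $z$ agree within distance $T/4-1$ of $k$. The last assertion of Lemma~\ref{lem:spike} and~\eqref{eq:residual} give
\[
\tn{y-z}_k\le C\sqrt m\,q^{T/4}=o(1).
\]
Thus $\varphi$ obeys the bound in~\eqref{eq:final} at every time, uniformly in the sequence of symbols.

Now fix $\alpha$ and $\eta$ so small that $C(\sqrt\alpha+\eta)<\frac12\min\{r\delta,\sqrt\gamma/2\}$. Condition~\eqref{eq:csmall} holds for $h\ge C_*\tau\epsilon$ if $C_*$ is large. For large $d$, every concatenation of good symbols is then unclipped. Lemma~\ref{lem:coding} gives a $(2^{m\ell-1},T)$-horseshoe, so
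\[
\ent(F)\ge\frac{(m\ell-1)\log2}{2\ell T_0}\ge\frac m{4T_0}.
\]
By~\eqref{eq:mn}, $m$ is at least a constant multiple of $d/(\log d)^2$.
\end{proof}

If the condition number is at most $\kappa$, we may take $K=\kappa$, and then $\tau\epsilon\le\kappa h_*/2$. Combining the theorem with Proposition~\ref{prop:upper} determines the entropy up to logarithmic factors.

\begin{corollary}[Two-sided bound]\label{cor:two-sided}
Fix $\beta,\kappa,\sigma$, and let the spectrum have condition number at most $\kappa$ and satisfy the last inequality in~\eqref{eq:spectrum}. There is $C=C(\beta,\kappa,\sigma)$ such that, for each $h\ge Ch_*$, with probability $1-o(1)$,
\[
\frac d{C(\log d)^2}\le\ent(F)\le2d\log(2+4h/h_*).
\]
\end{corollary}

\begin{remark}[Gaussian least squares]
Let $A=Z^\top Z/N$, where $Z$ is an $N\times d$ matrix of independent standard normals and $N/d$ tends to a finite limit greater than one. Given its spectrum, $A$ has a Haar-distributed orientation. Its extreme eigenvalues converge to positive limits, and its spectral distribution converges to a Marchenko--Pastur law~\cite{BS}. So Corollary~\ref{cor:two-sided} applies with probability $1-o(1)$.
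\end{remark}

\section{Conclusion}

On a diagonal quadratic, RMSProp always settles into period at most two. An arbitrarily weak coupling changes this at large learning rates, because the oscillation of one coordinate lets another spike and return to rest. In high dimension, almost every well-conditioned Hessian contains such a pair of coordinates. For a random orientation and a spectrum satisfying~\eqref{eq:spectrum}, order $d/(\log d)^2$ coordinates can spike almost independently, at a learning rate that does not grow with $d$.

Several questions remain open. The factor $(\log d)^2$ comes from keeping all $d$ forcings small at once, and we expect that the true entropy is of order $d$. We do not know whether every nondiagonal Hessian has positive entropy for large $h$, or how close to $h_*$ positive entropy begins. Finally, the experiments of~\cite{LMXT} indicate chaotic attractors, and proving their existence for typical Hessians would need control of typical orbits, which our construction does not provide.

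\end{document}
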